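\documentclass{article}
\usepackage[total={6.2in, 8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Or}{\mathcal{O}}
\newcommand{\tmax}{t_{\max}}

\title{Learning many-body Hamiltonians with\\ low-contrast preparation and readout}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Heisenberg-limited Hamiltonian learning tolerates weak state preparation and measurement errors. We ask what strong errors cost. Consider a low-intersection Hamiltonian with $\Theta(N)$ parameters on $N$ qubits, each prepared with polarization $p$ and read out with contrast $q$. Gates are ideal, no qubit is measured or reset during an experiment, and each parameter must be learned to error $\epsilon$ with probability $2/3$. With single-qubit gates and small $pq$, the total evolution time is $\Omega(1/(p^2q^2\epsilon))$. We show that entangling gates give a nearly quadratic saving in $pq$, and no more, once $N$ exceeds a threshold depending only on $pq$. If $p$ and $q$ are polynomially related, the optimal time is $\Theta(\sqrt{\log(2/pq)}/(pq\epsilon))$. If one of them is a constant, it is $\Theta(1/(pq\epsilon))$. If each experiment is limited to a duration $\tmax$ and $\epsilon$ is small enough, it is $\Theta(1/(\tmax\epsilon^2))$, with no dependence on the noise. The main algorithm reads many weak rotations through the syndrome of a Hamming code. The lower bounds cover all adaptive algorithms and come from continuing the outcome probabilities to complex Hamiltonians.
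\end{abstract}

\tableofcontents

\section{Introduction}

Estimating the couplings of a Hamiltonian $H$ from the dynamics $e^{-iHt}$ is a basic step in sensing, spectroscopy and device calibration. The Heisenberg limit says that error $\epsilon$ requires a total evolution time $T$ of order at least $\epsilon^{-1}$ \cite{GLM}. Huang, Tong, Fang and Su \cite{HTFS} reached this limit for $N$-qubit Hamiltonians of bounded degree. Their algorithm uses only single-qubit Clifford gates and has $T=\Or(\epsilon^{-1}\log\delta^{-1})$ for every $N$, where $\delta$ is the failure probability per parameter.

State preparation and measurement (SPAM) error enters both of their main theorems. Their algorithm inherits from robust phase estimation \cite{KLY} a tolerance to errors below a fixed threshold. Their matching lower bound assumes a constant amount of global depolarizing noise in the measurement. Later algorithms have similar thresholds \cite{BLMT,MFPT}, and Ref.~\cite{MFPT} extends the lower bound to $\ell^1$ error. Xu, Liu and Chen \cite{XLC} recently obtained Heisenberg scaling for SPAM errors beyond these thresholds.

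In many spin systems the errors are large enough to dominate the cost. Nuclear spins start with a polarization $p\ll1$, and the optical readout of a solid-state spin often has a contrast $q\ll1$ \cite{DRC}. A Ramsey fringe then has amplitude $pq$, so every experiment is repeated about $(pq)^{-2}$ times. How much of this overhead is necessary?

For one parameter and many qubits, entangling gates are known to help. They improve sensing with mixed states \cite{MCWV}, and they can asymptotically restore the Fisher information lost in a noisy readout \cite{LGRK,ZMG}. These works are the closest to ours. However, a many-body Hamiltonian has about as many parameters as qubits, so there are no qubits to spare. Algorithmic cooling \cite{SV} followed by a repetition code turns $(pq)^{-2}$ poor qubits into one good qubit. It also divides the number of parameters measured at once by the same factor, and the overhead is unchanged.

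In this paper we show that the overhead can nevertheless be reduced to $\sqrt{\log(2/pq)}/(pq)$ in a large enough system. We also show that this expression, including its logarithm, is optimal when $p$ and $q$ are polynomially related. For $p=q\ll1$ and constant $\delta$, the comparison is
\begin{equation}
T=\Omega\Big(\frac{1}{p^4\epsilon}\Big)\ \text{ with single-qubit gates},\qquad
T=\Theta\Big(\frac{\sqrt{\log(1/p)}}{p^2\epsilon}\Big)\ \text{ with arbitrary gates}.
\end{equation}
The first bound applies to an isolated qubit. At low contrast, the $\Theta(N)$ couplings of a large system can therefore be learned in less time than the field on one isolated qubit.

To our knowledge, no earlier work determines this dependence for an extensive number of parameters. The lower bounds of \cite{HTFS,MFPT} compare Hamiltonians that differ in one coefficient. Such a comparison cannot detect independent noise on the qubits of a large system, since all the qubits could be devoted to that coefficient. The information-counting bound of Chen, Li and Slote \cite{CLS} limits the number of interactions with the system but not their duration. Our proof bounds the information gained per unit of evolution time.

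\section{Main results}

As in \cite{HTFS}, the unknown Hamiltonian is \emph{low-intersection}:
\begin{equation}
H(\lambda)=\sum_{a=1}^M\lambda_aE_a,\qquad |\lambda_a|\le1,\qquad M=\Theta(N).
\end{equation}
The $E_a$ are known, distinct, non-identity Pauli operators. Each acts on at most $k$ qubits and overlaps at most $\mathfrak d$ others. Any ancillas are counted among the $N$ qubits. Implicit constants depend only on $k$, $\mathfrak d$ and the bounds on $M/N$.

An \emph{experiment} starts from the state
\begin{equation}
\rho=\Big(\frac{I+pZ}{2}\Big)^{\otimes N}
\end{equation}
and applies
\begin{equation}\label{eq:U}
U(\lambda)=V_{K+1}e^{-it_KH(\lambda)}V_K\cdots V_2e^{-it_1H(\lambda)}V_1 ,
\end{equation}
where the $V_j$ are ideal unitary gates. It ends by measuring all qubits in the computational basis, and each outcome is flipped independently with probability $(1-q)/2$. Its \emph{duration} is $t=\sum_j|t_j|$, which may not exceed a given $\tmax\in(0,\infty]$. As in \cite{HTFS}, and in contrast to the local-probe model of \cite{probe}, there are no measurements or resets within an experiment.

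An algorithm runs a bounded number of experiments, chosen adaptively and possibly at random, whose durations always sum to at most $T$. It \emph{learns $H$} if its estimates satisfy $\Pr[|\hat\lambda_a-\lambda_a|\le\epsilon]\ge1-\delta$ for every $\lambda$ and each $a$. Throughout, $0<p,q\le1$, $0<\epsilon\le1/2$ and $0<\delta\le1/3$. We call the system \emph{large} if
\begin{equation}\label{eq:large}
N\ge C_0\,\frac{\log(2/pq)}{p^2q^2},
\end{equation}
where $C_0\ge1$ is a suitable absolute constant.

\begin{thm}\label{thm:upper}
For a large system, there is an algorithm that learns $H$ with
\begin{equation}\label{eq:upper}
T=\Or\bigg(\Big(\frac{\sqrt{\log(2/pq)}}{pq\,\epsilon}+\frac1{\tmax\epsilon^2}\Big)\log\frac1\delta\bigg).
\end{equation}
When $\tmax=\infty$, there are also algorithms with
\begin{equation}\label{eq:upper2}
T=\Or\Big(\frac{\log(1/\delta)}{p^2q\,\epsilon}\Big)
\qquad\text{and with}\qquad
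T=\Or\Big(\frac{\log(1/\delta)}{pq^2\epsilon}\Big).
\end{equation}
\end{thm}

All three algorithms evolve forward in time. They use entangling gates only at the beginning and end of an experiment, with single-qubit Pauli gates in between. The first two also work when the polarizations and contrasts are unknown and vary between qubits, provided they are at least $p$ and $q$. We do not optimize the number of gates.

The lower bound allows arbitrary gates, adaptivity and backward evolution.

\begin{thm}\label{thm:lower}
For a large system, every algorithm that learns $H$ has
\begin{equation}
T=\Omega\bigg(\frac{\sqrt{\log(2/\max\{p,q\})}}{pq\,\epsilon}+\frac1{\tmax\epsilon^2}\bigg).
\end{equation}
\end{thm}

The two theorems match in three regimes.

\begin{cor}\label{cor:tight}
Let $T^*$ be the optimal total evolution time for a large system, with $\delta=1/3$.
\begin{enumerate}
\item If $\tmax=\infty$ and $\log(2/p)=\Theta(\log(2/q))$, then $T^*=\Theta\big(\sqrt{\log(2/pq)}/(pq\epsilon)\big)$.
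\item If $\tmax=\infty$ and $\max\{p,q\}=\Omega(1)$, then $T^*=\Theta\big(1/(pq\epsilon)\big)$.
\item If $\epsilon\,\tmax\le pq/\sqrt{\log(2/pq)}$, then $T^*=\Theta\big(1/(\tmax\epsilon^2)\big)$, uniformly in $p$ and $q$.
\end{enumerate}
\end{cor}

Thus, in a large system, SPAM error costs only a constant factor at the standard quantum limit, however strong it is. At the Heisenberg limit it costs at least a factor of order $1/(pq)$. Finally, the savings are unavailable to the single-qubit Clifford experiments of \cite{HTFS}.

\begin{thm}\label{thm:single}
Let $pq\le2^{-k-1}$ and let $N$ be arbitrary. If an algorithm learns $H$ and every $V_j$ that it uses is a product of single-qubit gates, then
\begin{equation}
T=\Omega\bigg(\frac1{p^2q^2}\Big(\frac1\epsilon+\frac1{\tmax\epsilon^2}\Big)\log\frac1\delta\bigg).
\end{equation}
\end{thm}

\section{Proof ideas}

The first two parts of this section explain Theorem~\ref{thm:upper}, and the last two explain Theorem~\ref{thm:lower}. Complete proofs are in the appendices.

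\subsection{Reading many weak rotations through a few clean qubits}

Suppose that $m=2^r-1$ qubits, in an unknown computational basis state, undergo rotations $e^{-i\theta_aX_a}$ with $\sum_a\theta_a^2\ll1$. To first order, either nothing happens or one qubit flips. We compute the Hamming syndrome of the qubits into an $r$-qubit register, once before the rotations and once after. The unknown initial syndrome cancels, and the register holds the address of the flipped qubit. Undoing that flip leaves the register approximately in the state
\begin{equation}
\ket0-i\sum_{a\ne0}\theta_a\ket a .
\end{equation}
One Fourier measurement of the register gives, for every $a$ at once, a random sign with mean close to $\sin2\theta_a$. This is nearly the signal of $m$ noiseless Ramsey experiments. Yet only $r$ qubits had to be clean, and only $r$ bits had to be read.

Syndromes have been used to characterize dynamics before \cite{OSB}, and binary addressing of a single excitation is the idea behind the telescope arrays of \cite{KBDL}. Scrambling circuits give another way to sense many weak signals together \cite{GYMC}. The feature that we need is that the sensing qubits are neither initialized nor read.

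\subsection{Learning a many-qubit Hamiltonian block by block}

Preparing and reading the register takes $\Or(r/p^2q^2)$ noisy qubits, by cooling and channel coding. For $m$ of order $\log(2/pq)/(p^2q^2)$, this is no more than the number of sensing qubits. Hamiltonian reshaping \cite{HTFS} reduces $H$ to independent rotations, which we divide into blocks of size $m$.

We then subtract the current estimates and measure the residuals, as in \cite{DOS,BLMT}. When the residuals have size $\epsilon$, the rotations in a block stay weak for a time of order $1/(\sqrt m\,\epsilon)$. About $m$ experiments of this duration halve the error, so the total time is $\Or(\sqrt m/\epsilon)$. The saving comes from making each experiment shorter.

\subsection{Bounding information by analytic continuation}

One experiment reveals at most $n=Np^2q^2$ nats. We would like a second bound of order $w=M\epsilon^2t^2$ for short experiments. Since $\min\{n,w\}\le\sqrt{nw}$ is linear in $t$, collecting $\Omega(M)$ nats would then take time $\Omega(1/(pq\epsilon))$.

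The obstacle is adaptivity. Earlier outcomes can leave a posterior whose uncertainty lies along one collective direction, and a short experiment can resolve that direction. We therefore measure information relative to a noisy copy $z$ of $\lambda$ that the learner never sees. We take the noise to be \emph{complex}. The probability $P_\lambda(y)$ of an outcome extends to an entire function, so $\log|P_z(y)|$ is on average at least $\log P_\lambda(y)$. The normalized numbers $|P_z(y)|$ thus predict the outcome with a loss of at most $\log\E\sum_y|P_z(y)|$, whatever the learner already knows. A Dyson expansion bounds this loss by $\Or(w)$.

\subsection{Establishing the logarithmic factor}

Our algorithm spends $\log m$ bits on an address to gain about one bit of information. To show that some such waste is unavoidable, we examine the Taylor coefficients of $P_z$ of each degree $d$. Before the readout noise acts, they form a vector-valued function of the outcome. A two-copy trace inequality shows that, for a highly mixed initial state, this vector is spread over exponentially many directions in $d$. A hypercontractive inequality shows that such a vector is strongly damped by a weak readout. Only degrees up to about $n/\log(1/\max\{p,q\})$ survive, and this number replaces $n$ in the argument above.

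\section{Outlook}

Our bounds do not match when $p$ and $q$ both tend to zero without being polynomially related. For $\tmax=\infty$, we only know that $pq\epsilon T^*$ lies between the orders
\begin{equation}
\sqrt{\log(2/\max\{p,q\})}
\qquad\text{and}\qquad
\min\Big\{\frac1{\max\{p,q\}},\ \sqrt{\log(2/pq)}\Big\}.
\end{equation}
We also have not determined the optimal dependence on $\delta$, or the cost for systems smaller than \eqref{eq:large}.

On the practical side, the main question is how much of the saving survives imperfect gates. It would also be useful to let $H$ supply the entangling gates. Theorem~\ref{thm:single} excludes this in the worst case, but not under a promise that some couplings are strong.

\begin{thebibliography}{99}

\bibitem{GLM} V.~Giovannetti, S.~Lloyd, and L.~Maccone. Advances in quantum metrology. \emph{Nature Photonics}, 5:222, 2011.

\bibitem{HTFS} H.-Y.~Huang, Y.~Tong, D.~Fang, and Y.~Su. Learning many-body Hamiltonians with Heisenberg-limited scaling. \emph{Physical Review Letters}, 130:200403, 2023.

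\bibitem{KLY} S.~Kimmel, G.~H.~Low, and T.~J.~Yoder. Robust calibration of a universal single-qubit gate set via robust phase estimation. \emph{Physical Review A}, 92:062315, 2015.

\bibitem{BLMT} A.~Bakshi, A.~Liu, A.~Moitra, and E.~Tang. Structure learning of Hamiltonians from real-time evolution. In \emph{FOCS}, 2024. arXiv:2405.00082.

\bibitem{MFPT} M.~Ma, S.~T.~Flammia, J.~Preskill, and Y.~Tong. Learning $k$-body Hamiltonians via compressed sensing. arXiv:2410.18928, 2024.

\bibitem{XLC} Z.~Xu, G.~Liu, and S.~Chen. SPAM-robust learnability of quantum dynamics. arXiv:2611.05561, 2026.

\bibitem{DRC} C.~L.~Degen, F.~Reinhard, and P.~Cappellaro. Quantum sensing. \emph{Reviews of Modern Physics}, 89:035002, 2017.

\bibitem{MCWV} K.~Modi, H.~Cable, M.~Williamson, and V.~Vedral. Quantum correlations in mixed-state metrology. \emph{Physical Review X}, 1:021022, 2011.

\bibitem{LGRK} Y.~L.~Len, T.~Gefen, A.~Retzker, and J.~Ko{\l}ody\'nski. Quantum metrology with imperfect measurements. \emph{Nature Communications}, 13:6971, 2022.

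\bibitem{ZMG} S.~Zhou, S.~Michalakis, and T.~Gefen. Optimal protocols for quantum metrology with noisy measurements. \emph{PRX Quantum}, 4:040305, 2023.

\bibitem{SV} L.~J.~Schulman and U.~V.~Vazirani. Molecular scale heat engines and scalable quantum computation. In \emph{STOC}, 1999.

\bibitem{CLS} Z.~Chen, J.~Li, and J.~Slote. Lower bounds for learning Hamiltonians from time evolution. arXiv:2509.20665.

\bibitem{probe} S.~Liu, Z.~Xu, A.~V.~Gorshkov, X.~Wu, Y.-X.~Wang, and Z.-Y.~Wei. Learning many-body Hamiltonians using a local probe. arXiv:2610.02157, 2026.

\bibitem{OSB} S.~Omkar, R.~Srikanth, and S.~Banerjee. Characterization of quantum dynamics using quantum error correction. \emph{Physical Review A}, 91:012324, 2015.

\bibitem{KBDL} E.~T.~Khabiboulline, J.~Borregaard, K.~De~Greve, and M.~D.~Lukin. Optical interferometry with quantum networks. \emph{Physical Review Letters}, 123:070504, 2019.

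\bibitem{GYMC} W.~Gong, B.~Ye, D.~Mark, and S.~Choi. Robust multiparameter estimation using quantum scrambling. arXiv:2601.23283, 2026.

\bibitem{DOS} A.~Dutkiewicz, T.~E.~O'Brien, and T.~Schuster. The advantage of quantum control in many-body Hamiltonian learning. \emph{Quantum}, 8:1537, 2024.

\bibitem{OD} R.~O'Donnell. \emph{Analysis of Boolean Functions}, Chapter~9. Cambridge University Press, 2014.

\bibitem{Campbell} E.~Campbell. Random compiler for fast Hamiltonian simulation. \emph{Physical Review Letters}, 123:070503, 2019.

\bibitem{AG} R.~Ahlswede and P.~G\'acs. Spreading of sets in product spaces and hypercontraction of the Markov operator. \emph{Annals of Probability}, 4:925, 1976.

\end{thebibliography}

\appendix

\section{Preliminaries}

\subsection{Notations}

Logarithms are natural, $\KL$ is relative entropy, and $|\cdot|$ is the Euclidean norm of a vector. We identify measurement outcomes with points of $\{\pm1\}^N$ when convenient. The symbols $\E_x$ and $\E_y$ denote uniform averages over this cube, and $\|f\|_\alpha=(\E_x|f(x)|^\alpha)^{1/\alpha}$. For a scalar or vector-valued function $f$, let $\hat f(S)=\E_xf(x)\prod_{i\in S}x_i$ and
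\begin{equation}
\mathsf T_qf(y)=\E_x\Big[f(x)\prod_i(1+qx_iy_i)\Big]=\sum_Sq^{|S|}\hat f(S)\prod_{i\in S}y_i .
\end{equation}
The noisy readout of a state $\rho'$ gives $y$ with probability $2^{-N}\mathsf T_qf(y)$, where $f(x)=2^N\braket{x|\rho'|x}$.

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{S_\alpha}$ is the Schatten norm. We write $\tau$ for the trace normalized by $\tau(I)=1$, and $\|\cdot\|_{\alpha,\tau}$ for the Schatten norm defined with $\tau$.

\subsection{Standard inequalities}

Besides the inequalities of Hoeffding and Fano, and H\"older's inequality for Schatten norms, we use two forms of Bonami's hypercontractive inequality \cite{OD}. For independent uniform signs $x_1,\dots,x_M$,
\begin{align}
\sqrt{1+(\alpha-1)b^2}&\le\|1+bx_1\|_\alpha &&(1\le\alpha\le2,\ |b|\le1),\label{eq:bonami}\\
\|x_1+\dots+x_M\|_s&\le\sqrt{sM} &&(s\ge2).\label{eq:khin}
\end{align}

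\section{Probing many rotations with noisy qubits}\label{app:probes}

Let $U_\theta=\bigotimes_{a=1}^me^{-i\theta_aX_a}$. We call the qubits on which it acts \emph{data qubits}.

\begin{defn}[Probe]
Let $B\ge1/2$. An $(m,s,B)$-probe is a randomized experiment on $s$ noisy qubits, $m$ of which are data qubits. It applies $U_\theta$ once and outputs $v\in[-B,B]^m$. Whenever $|\theta|\le1/10$, it must satisfy
\begin{equation}
\E v_a=\gamma_a(\theta)\,\theta_a\quad\text{with}\quad 0.9\le\gamma_a(\theta)\le1
\qquad\text{for every }a .
\end{equation}
\end{defn}

\subsection{Cooling and coding}

The state $\rho$ is a random bit string, and the readout adds a second random string to the ideal outcome. We handle the two strings by typical-set compression, the principle behind \cite{SV}, and by a random linear code.

\begin{lem}[Cooling]\label{lem:cool}
For every integer $c\ge1$, some permutation of the basis states of $s=\lceil8(c+6)/p^2\rceil$ noisy qubits leaves the first $c$ qubits in $\ket{0^c}$, except for a set of initial strings of probability at most $e^{-6}$.
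\end{lem}

\begin{proof}
Consider the strings of weight at most $(1/2-p/4)s$. By Hoeffding's inequality, the initial string lies outside this set with probability at most $e^{-sp^2/8}\le e^{-6}$. The same inequality for a uniform string shows that the set has at most $2^se^{-sp^2/8}\le2^{s-c}$ elements. Map it injectively to strings beginning with $0^c$, and extend the map to a permutation.
\end{proof}

\begin{lem}[Coding]\label{lem:code}
With $\ell=\lceil8(r+6)/q^2\rceil$ clean qubits, an $r$-qubit register can be measured in the computational basis without error, except on an event of probability at most $e^{-6}$. This event depends only on the readout flips and on a random choice of code.
\end{lem}

\begin{proof}
Choose $G\in\mathbb F_2^{\ell\times r}$ uniformly. Apply $\ket u\ket{0^\ell}\mapsto\ket u\ket{Gu}$, measure the last $\ell$ qubits, and decode to the nearest codeword. Let $e$ be the string of flips and $\ell_0=(1/2-q/4)\ell$. Decoding is correct for every $u$ if $e$ has weight at most $\ell_0$ while $e+Gu'$ has weight greater than $\ell_0$ for all $u'\ne0$. Each $e+Gu'$ is uniform. Hoeffding's inequality and a union bound give a failure probability of at most $2^re^{-\ell q^2/8}\le e^{-6}$.
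\end{proof}

Both proofs remain valid if the individual polarizations and contrasts are unknown but at least $p$ and $q$.

\subsection{The syndrome probe}

\begin{lem}\label{lem:syndrome}
There is an $(m,s,1/2)$-probe with $s\le2m$ and $m=\Or(\log(2/pq)/(p^2q^2))$.
\end{lem}

\begin{proof}
Let $m=2^r-1$, and label the data qubits by the nonzero vectors $a\in\mathbb F_2^r$. Identify a bit string with its support $S$, and put $h(S)=\sum_{a\in S}a$. Let $e_a$ be the string with support $\{a\}$, and let $e_0$ be the zero string.

First suppose that we have an $r$-qubit register that starts in $\ket0$ and can be read exactly. Draw independent uniform signs $\xi_a$ and proceed as follows.
\begin{enumerate}
\item Apply $\ket z\ket c\mapsto\ket z\ket{c+h(z)}$ to the data and the register.
\item Apply $U_\theta$, conjugated by $Z_a$ on each qubit with $\xi_a=-1$. This replaces $\theta_a$ by $\xi_a\theta_a$.
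\item Repeat step 1.
\item Apply $\ket z\ket c\mapsto\phi(c)\ket{z+e_c}\ket c$, where $\phi(0)=1$ and $\phi(c)=i$ for $c\ne0$.
\item Apply Hadamard gates to the register, read $u\in\mathbb F_2^r$, and output $v_a=\frac12\xi_a(-1)^{u\cdot a}$.
\end{enumerate}

Condition on the initial data string $z$. After step 4, the state is
\begin{equation}
\sum_S\Big(\prod_{b\in S}\xi_b\Big)\,\psi_S\,\phi(h(S))\,\ket{z+S+e_{h(S)}}\ket{h(S)},
\qquad
\psi_S=\prod_{b\in S}(-i\sin\theta_b)\prod_{b\notin S}\cos\theta_b .
\end{equation}
The mean of $(-1)^{u\cdot a}$ is the expectation of the register shift $\ket c\mapsto\ket{c+a}$ in this state. Expand it as a sum over pairs of sets. After multiplying by $\xi_a$ and averaging over $\xi$, only the pairs $\{S,S\cup\{a\}\}$ with $a\notin S$ remain. The two data strings of such a pair agree exactly when $e_{h(S)}=e_a+e_{h(S)+a}$, that is, when $h(S)\in\{0,a\}$.

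Let $\pi$ be the law of a random set that omits $a$ and contains each $b\ne a$ independently with probability $\sin^2\theta_b$. A surviving pair contributes
\begin{equation}
2\pi(S)\sin\theta_a\cos\theta_a\ \mathrm{Re}\big[-i\,\overline{\phi(h(S))}\,\phi(h(S)+a)\big].
\end{equation}
The real part is $1$ if $h(S)=0$ and $-1$ if $h(S)=a$. Hence, for every $z$,
\begin{equation}\label{eq:signal}
\E v_a=\tfrac12\sin(2\theta_a)\,\big(\pi[h(S)=0]-\pi[h(S)=a]\big).
\end{equation}
Since $\pi(\emptyset)\ge1-|\theta|^2$, the last factor lies in $[1-2|\theta|^2,1]$. For $|\theta|\le1/10$, the right-hand side of \eqref{eq:signal} is therefore $\theta_a$ times a number in $[0.97,1]$.

Now implement the register with noisy qubits. Lemma~\ref{lem:cool} supplies $r+\ell$ clean qubits, and Lemma~\ref{lem:code} reads $u$. The event that either step fails has probability at most $2e^{-6}<0.005$. It is determined by the initial string, the readout flips and the code, none of which depends on $\xi$ or $\theta$.

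Fix any values of these three variables. The conditional mean of $v_a$ is odd in $\theta_a$, since changing the sign of $\theta_a$ has the same effect on the circuit as changing the sign of $\xi_a$. Its derivative in $\theta_a$ is at most $1$ in absolute value, since it is the expectation of a commutator of $X_a$ with an observable of norm at most $1/2$. The conditional mean thus has absolute value at most $|\theta_a|$, even on the failure event. It follows that
\begin{equation}
0.9<0.995\cdot0.97-0.005\le\gamma_a(\theta)\le1 .
\end{equation}

The construction uses $\Or(r/p^2q^2)$ qubits besides the data. Choose the least $r$ for which $2^r-1$ is at least this number. This gives the stated $m$ and $s$.
\end{proof}

\subsection{Two probes without the logarithm}

The next two probes measure a randomly signed sum of the angles. The first uses a GHZ state. The second adapts the mixed-state interferometer of \cite{MCWV}.

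\begin{lem}\label{lem:ghz}
There is an $(m,s,1/2)$-probe with $m=\lceil q^{-2}\rceil$ and $s=\Or(p^{-2}q^{-2})$. There is also an $(m,s,1/(2q))$-probe with $m=\lceil p^{-2}\rceil$ and $s=\Or(m)$.
\end{lem}

\begin{proof}
We use two elementary facts. First, measuring $(e^{-i\varphi}\ket0+e^{i\varphi}\ket1)/\sqrt2$ in the basis $(\ket0\pm i\ket1)/\sqrt2$ gives a sign with mean $\sin2\varphi$. Second, for uniform signs $\xi$,
\begin{equation}\label{eq:ghz}
\E[\xi_a\sin(2\xi\cdot\theta)]=\sin(2\theta_a)\prod_{b\ne a}\cos(2\theta_b),
\end{equation}
and the product lies in $[1-2|\theta|^2,1]$ when $|\theta|\le1/10$.

For the first probe, cool $m+\ell$ qubits, with $\ell$ as in Lemma~\ref{lem:code} for $r=1$. Prepare the data in $(\ket+^{\otimes m}+\ket-^{\otimes m})/\sqrt2$, and apply $U_\theta$ with random signs $\xi$ as in step 2 above. The two branches acquire phases $e^{\mp i\xi\cdot\theta}$. Map the states $(\ket+^{\otimes m}+(-1)^ui\ket-^{\otimes m})/\sqrt2$ unitarily to $\ket u\ket{0^{m-1}}$. Read $u$ using Lemma~\ref{lem:code}, and output $v_a=\frac12\xi_a(-1)^u$. Equation~\eqref{eq:ghz} takes the place of \eqref{eq:signal}, and the failure event is handled as in Lemma~\ref{lem:syndrome}.

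For the second probe, cool one control qubit and apply a Hadamard gate to it. Apply uniformly random bit flips and then Hadamard gates to $m$ other qubits, which are the data. They are now in a joint eigenstate of the $X_a$, with unknown eigenvalues $\xi_a$ that are uniform and independent of the control. Apply a controlled $Z^{\otimes m}$ before and after $U_\theta$. The data are unchanged, and the branches of the control acquire phases $e^{\mp i\xi\cdot\theta}$.

Rotate the control so that its computational bit $u$ satisfies $\E[(-1)^u\mid\xi]=\sin(2\xi\cdot\theta)$. Undo the Hadamard gates on the data, add $u$ to each data bit, and measure. The observed sign $y_a$ has mean $q\,\E[\xi_a(-1)^u]$, so we output $v_a=y_a/(2q)$. If the control started in $\ket1$, the signal changes sign. This happens with probability at most $e^{-6}$, and \eqref{eq:ghz} gives $0.9\le\gamma_a\le1$.
\end{proof}

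\section{Learning the Hamiltonian from a probe}

\subsection{Reshaping into independent rotations}\label{app:reshape}

This step follows \cite{HTFS}. Join two terms if they overlap or if some term overlaps both. The resulting graph has degree at most $\mathfrak d^2$, so the terms split into at most $\mathfrak d^2+1$ independent sets. Let $\mathcal A$ be any subset of one of them.

Let $P$ be a uniformly random Pauli operator commuting with all $E_a$, $a\in\mathcal A$. The average of $PE_bP$ vanishes unless $E_b$ is proportional to a product of these $E_a$. No term of $H$ is a product of two or more of them, because it would overlap both. Hence
\begin{equation}
\E[PHP]=\sum_{a\in\mathcal A}\lambda_aE_a .
\end{equation}
A sequence of $K$ steps $Pe^{-iHt/K}P$, with a fresh $P$ in each step, approximates the evolution under this average to diamond-norm error $\Or(M^2t^2/K)$ \cite{Campbell}. Its duration is $t$ for every $K$. We analyze the limiting evolution and choose $K$ at the end.

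The supports of the terms in $\mathcal A$ are disjoint. A Clifford gate on each support conjugates $E_a$ to an operator $X_a$ on a single qubit. Given estimates $\hat\lambda_a$, we also apply $e^{it\hat\lambda_aX_a}$ after the evolution. Altogether we implement
\begin{equation}\label{eq:resid}
\bigotimes_{a\in\mathcal A}e^{-it(\lambda_a-\hat\lambda_a)X_a}
\end{equation}
on $|\mathcal A|$ qubits, and the identity on all the others.

\subsection{Refining the estimates}

\begin{lem}\label{lem:boot}
Given an $(m,s,B)$-probe with $s\le N$, one can learn $H$ with
\begin{equation}
T=\Or\bigg(\frac{sB^2}{m}\Big(\frac{\sqrt m}{\epsilon}+\frac1{\tmax\epsilon^2}\Big)\log\frac1\delta\bigg).
\end{equation}
\end{lem}

\begin{proof}
Using \eqref{eq:resid}, we can run $\lfloor N/s\rfloor$ probes in parallel on disjoint blocks of qubits. Together they cover at least $Nm/(2s)$ terms. Each independent set has at most $N$ terms, so $\Or(s/m)$ choices of $\mathcal A$ cover the Hamiltonian. We pad incomplete blocks with zero coefficients.

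Fix one block. Let $J=\lceil\log_2(1/\epsilon)\rceil$ and $\epsilon_j=2^{-j}$, and start from $\hat\lambda=0$. In round $j=0,\dots,J-1$, run the probe $n_j$ times with duration $t_j$, where
\begin{equation}
t_j=\min\Big\{\tmax,\ \frac1{10\sqrt m\,\epsilon_j}\Big\},
\qquad
n_j=\Big\lceil\frac{400B^2(J-j)^2}{t_j^2\epsilon_j^2}\Big\rceil .
\end{equation}
Then add the average output, divided by $t_j$, to $\hat\lambda$.

Let $\Delta_j\in\mathbb R^m$ be the residual $\lambda-\hat\lambda$ before round $j$. Let $\mathcal G_j$ be the event that $|\Delta_i|\le\sqrt m\,\epsilon_i$ for all $i\le j$. The event $\mathcal G_0$ is certain. On $\mathcal G_j$, the angles $\theta=t_j\Delta_j$ satisfy $|\theta|\le1/10$. Conditionally on the past, we then have
\begin{equation}\label{eq:rec}
\Delta_{j+1,a}=(1-\gamma_a)\Delta_{j,a}+\chi_a,
\qquad \E\chi_a=0,
\qquad \E\chi_a^2\le\frac{\epsilon_j^2}{400(J-j)^2}.
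\end{equation}
The event $\mathcal G_{j+1}$ follows if $|\chi|\le0.4\sqrt m\,\epsilon_j$. By Markov's inequality,
\begin{equation}
\Pr[\mathcal G_{J-1}\text{ fails}]\le\sum_{i\ge1}\frac1{64\,i^2}<0.03 .
\end{equation}

Now fix a coordinate $a$. Put $W_0=\Delta_{0,a}^2\le1$ and $W_{j+1}=\E[\Delta_{j+1,a}^2\mathbf 1_{\mathcal G_j}]$. Equation~\eqref{eq:rec} gives $W_{j+1}\le W_j/100+\epsilon_j^2/400$. By induction, $W_j\le\epsilon_j^2/20$ for $j\ge1$. Since $\epsilon_J\le\epsilon$, we obtain
\begin{equation}
\Pr[|\Delta_{J,a}|>\epsilon]\le0.05+0.03 .
\end{equation}
Choose $K$ in Section~\ref{app:reshape} so large that the reshaping errors change this probability by at most $0.01$. Each estimate then fails with probability below $0.1$. The coordinatewise median of $\Or(\log(1/\delta))$ independent runs fails with probability at most $\delta$.

Finally, for each choice of $\mathcal A$, one run takes time
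\begin{equation}
\sum_jn_jt_j
\le800B^2\sum_j(J-j)^2\Big(\frac{10\sqrt m}{\epsilon_j}+\frac1{\tmax\epsilon_j^2}\Big)
=\Or\Big(\frac{B^2\sqrt m}{\epsilon}+\frac{B^2}{\tmax\epsilon^2}\Big).\qedhere
\end{equation}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For a suitable $C_0$, condition \eqref{eq:large} gives $s\le N$ for all three probes. Applying Lemma~\ref{lem:boot} to the probe of Lemma~\ref{lem:syndrome} gives \eqref{eq:upper}. Applying it to the probes of Lemma~\ref{lem:ghz} gives \eqref{eq:upper2}.
\end{proof}

\section{Lower bound for arbitrary gates}

We first reduce Theorem~\ref{thm:lower} to a statement about a single experiment. We then prove two simple bounds for a single experiment, which give the factor $1/(pq)$, and a refined bound, which gives the logarithm.

At least $M/(\mathfrak d+1)$ of the terms have pairwise disjoint supports. We keep only these terms, set the other coefficients to zero, and write $M$ for the number kept. We still have $M=\Theta(N)$. For an experiment of duration $t$, define
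\begin{equation}
\sigma=20\epsilon,\qquad n=Np^2q^2,\qquad w=M\sigma^2t^2 .
\end{equation}
Let $\zeta\in\mathbb C^M$ have independent, circularly symmetric complex Gaussian entries with $\E|\zeta_a|^2=1$. The monomials $\zeta^\mu$, indexed by multi-indices $\mu$, are orthogonal and satisfy $\E|\zeta^\mu|^2=\mu!$.

\subsection{Reduction}

\begin{defn}[Information cost]
Let $P_\lambda$ be the outcome distribution of an experiment. The experiment has \emph{cost at most $c$} if there is a measurable family of distributions $(Q_z)_{z\in\mathbb C^M}$ such that
\begin{equation}
\E_\zeta\KL(P_\lambda\,\|\,Q_{\lambda+\sigma\zeta})\le c
\qquad\text{for every }\lambda\in\mathbb R^M .
\end{equation}
\end{defn}

\begin{lem}\label{lem:reduce}
Suppose that every allowed experiment has cost at most $\Gamma$ times its duration. Then every algorithm that learns $H$ has $T\ge M/(25\Gamma)$.
\end{lem}

\begin{proof}
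Draw $\lambda$ uniformly from $\{\pm2\epsilon\}^M$. Let $z=\lambda+\sigma\zeta$, with $\zeta$ independent of everything else. Let $Y$ consist of the algorithm's random seed and all its outcomes.

The sign of each $\lambda_a$ can be recovered from $Y$ with probability at least $2/3$. The coordinates are independent, so Fano's inequality gives
\begin{equation}
I(\lambda;Y)\ge M\big(\log2-\tfrac13\log3-\tfrac23\log\tfrac32\big)\ge0.05M .
\end{equation}
Comparing the law of $z$ given $\lambda$ with the law of $\sigma\zeta$ gives $I(\lambda;z)\le M(2\epsilon)^2/\sigma^2=0.01M$. Hence
\begin{equation}
I(\lambda;Y\mid z)\ge I(\lambda;Y)-I(\lambda;z)\ge M/25 .
\end{equation}

Define a reference law for $Y$, depending only on $z$, by running the algorithm and drawing each outcome from the distribution $Q_z$ of the chosen experiment. Conditional mutual information is at most the mean relative entropy to any such reference. By the chain rule,
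\begin{equation}
I(\lambda;Y\mid z)\le\E\sum_j\KL\big(P^{(j)}_\lambda\,\big\|\,Q^{(j)}_{\lambda+\sigma\zeta}\big),
\end{equation}
where $j$ runs over the experiments actually performed. The vector $\zeta$ is independent of $(\lambda,Y)$, and so of the choice of these experiments. Averaging over $\zeta$ first bounds the right-hand side by $\Gamma T$.
\end{proof}

\subsection{Two bounds for a single experiment}

The first bound is a standard contraction of relative entropy \cite{AG}. We include its short proof.

\begin{lem}\label{lem:capacity}
Every experiment has cost at most $n$.
\end{lem}

\begin{proof}
Take $Q_z$ to be the uniform distribution $\mathrm{unif}$. A sign with mean $b$ has relative entropy
\begin{equation}
\varphi(b)=\sum_{j\ge1}\frac{b^{2j}}{2j(2j-1)}
\end{equation}
from a uniform sign. The function $\varphi$ is convex, $\varphi(qb)\le q^2\varphi(b)$, and $\varphi(b)\le b^2$.

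Let $x$ and $y$ be the outcomes before and after the readout flips. Given $x_{<i}$, the string $y_{<i}$ is independent of $x_i$. The chain rule and convexity give
\begin{equation}
\KL(P_\lambda\|\mathrm{unif})
=\sum_i\E\,\varphi\big(q\,\E[x_i|y_{<i}]\big)
\le q^2\sum_i\E\,\varphi\big(\E[x_i|x_{<i}]\big)
=q^2\KL(\mathrm{law}(x)\|\mathrm{unif}).
\end{equation}
The entropy of $x$ is at least the von Neumann entropy of the final state, which equals that of $\rho$. The last relative entropy is therefore at most $N\varphi(p)\le Np^2$.
\end{proof}

Formula \eqref{eq:U} defines an invertible matrix $U(z)$ for every $z\in\mathbb C^M$. Let $\{\Pi_y\}$ be the POVM of the noisy readout, and put
\begin{equation}
P_z(y)=\tr\big[\Pi_y\,U(z)\rho\,U(z)^{-1}\big],
\qquad
\mathcal S(\lambda)=\E_\zeta\sum_y|P_{\lambda+\sigma\zeta}(y)| .
\end{equation}
Each $P_z(y)$ is an entire function of $z$ with at most exponential growth. For real $z$ it is the outcome probability. Also $\sum_yP_z(y)=1$ for all $z$.

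\begin{lem}[Complex continuation]\label{lem:complex}
Every experiment has cost at most $\sup_{\lambda\in\mathbb R^M}\log\mathcal S(\lambda)$, and this quantity is at most $w$.
\end{lem}

\begin{proof}
Let $Q_z(y)=|P_z(y)|/\sum_{y'}|P_z(y')|$. For fixed $\zeta$, the function $s\mapsto\log|P_{\lambda+s\sigma\zeta}(y)|$ is subharmonic in $s\in\mathbb C$. Its mean on the unit circle is therefore at least its value at zero. Since the law of $\zeta$ is invariant under multiplication by a phase,
\begin{equation}
\E_\zeta\log|P_{\lambda+\sigma\zeta}(y)|\ge\log P_\lambda(y).
\end{equation}
Multiply by $P_\lambda(y)$ and sum over the outcomes of positive probability. With Jensen's inequality, this gives
\begin{equation}
\E_\zeta\KL(P_\lambda\|Q_{\lambda+\sigma\zeta})
\le\E_\zeta\log\sum_y|P_{\lambda+\sigma\zeta}(y)|
\le\log\mathcal S(\lambda).
\end{equation}

For the second claim, write $U(\lambda+u)=\sum_\mu u^\mu c_\mu$. In the Dyson series, $c_\mu$ is a sum of $|\mu|!/\mu!$ integrals of unitaries over a simplex of volume $t^{|\mu|}/|\mu|!$, where $|\mu|=\sum_a\mu_a$. Thus $\|c_\mu\|\le t^{|\mu|}/\mu!$, and
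\begin{equation}
\E_\zeta\big\|U(\lambda+\sigma\zeta)\rho^{1/2}\big\|_{S_2}^2
\le\sum_\mu\frac{(\sigma t)^{2|\mu|}}{\mu!}=e^w .
\end{equation}
The same bound holds for $\rho^{1/2}U(\lambda+\sigma\zeta)^{-1}$. Moreover,
\begin{equation}
\sum_y|P_z(y)|\le\|U(z)\rho\,U(z)^{-1}\|_{S_1}
\le\|U(z)\rho^{1/2}\|_{S_2}\,\|\rho^{1/2}U(z)^{-1}\|_{S_2}.
\end{equation}
The Cauchy--Schwarz inequality now gives $\mathcal S(\lambda)\le e^w$.
\end{proof}

\subsection{Damping of vector-valued functions by the readout}

The next lemma says that the readout damps a vector-valued function that has little weight along any fixed direction.

\begin{lem}\label{lem:damp}
Let $q\le1/2$, let $\alpha=1+3q^2$, and let $\beta\ge2$ be an integer. Let $g$ map $\{\pm1\}^N$ to a finite-dimensional Hilbert space. Suppose that
\begin{enumerate}
\item $|g(x)|\le f(x)$ for a function $f$ with $\E_xf(x)=1$;
\item $|\E_x\phi(x)g(x)|\le\omega$ for every complex function $\phi$ with $|\phi|\le1$.
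\end{enumerate}
Then
\begin{equation}
\E_y|\mathsf T_qg(y)|^2\le(1+q^{2\beta})^{N/\beta}\,\|f\|_\alpha\,\omega^{1/\beta}.
\end{equation}
\end{lem}

\begin{proof}
Let $\kappa_x=\bigotimes_i(1,qx_i)^{\top}$ and $A(f)=\E_xf(x)\kappa_x\kappa_x^\dagger$. We first show that nonnegative functions $f_1,\dots,f_\beta$ satisfy
\begin{equation}\label{eq:cycle}
\tr\big[A(f_1)\cdots A(f_\beta)\big]\le(1+q^{2\beta})^N\prod_j\|f_j\|_\alpha .
\end{equation}

Take $N=1$. After scaling, a nonzero nonnegative function is $1+bx$ with $|b|\le1$, and
\begin{equation}
A(1+bx)=\begin{pmatrix}1&qb\\qb&q^2\end{pmatrix}.
\end{equation}
The eigenvalues satisfy $1\le\mu_1\le1+q^2$ and $0\le\mu_2\le q^2$. From $(\mu_1-1)(\mu_1-q^2)=q^2b^2$, we get
\begin{equation}
\mu_1^2-1\le q^2b^2\,\frac{2+q^2}{1-q^2}\le3q^2b^2 .
\end{equation}
By \eqref{eq:bonami}, $\mu_1\le\|1+bx\|_\alpha$. Hence $\|A(1+bx)\|_{S_\beta}\le(1+q^{2\beta})^{1/\beta}\|1+bx\|_\alpha$, and H\"older's inequality proves \eqref{eq:cycle} for $N=1$.

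For general $N$, the left-hand side of \eqref{eq:cycle} equals
\begin{equation}
\E_{x^1,\dots,x^\beta}\ \prod_{j=1}^\beta f_j(x^j)\ \prod_{i=1}^N\prod_{j=1}^\beta\big(1+q^2x_i^jx_i^{j+1}\big),
\qquad x^{\beta+1}=x^1 .
\end{equation}
The kernel is nonnegative and factors over $i$. Apply the case $N=1$ to the last coordinate, with the other coordinates fixed. This produces a factor $1+q^{2\beta}$ and replaces each $f_j$ by its $\alpha$-norm in that coordinate. Induction proves \eqref{eq:cycle}. In particular,
\begin{equation}\label{eq:Abeta}
\|A(f)\|_{S_\beta}\le(1+q^{2\beta})^{N/\beta}\|f\|_\alpha .
\end{equation}

Next put $\Sigma=\E_x[g(x)g(x)^\dagger/f(x)]$, with $0/0=0$. The first hypothesis gives $\tr\Sigma\le1$. For a unit vector $h$, the two hypotheses give
\begin{equation}
h^\dagger\Sigma h\le\E_x|h^\dagger g(x)|\le\omega,
\end{equation}
where we choose $\phi$ to cancel the phase of $h^\dagger g$. If $1/\beta+1/\beta'=1$, it follows that $\|\Sigma\|_{S_{\beta'}}\le\omega^{1/\beta}$.

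Let $F_1$ have columns $2^{-N/2}\sqrt{f(x)}\,\kappa_x$, and let $F_2$ have columns $2^{-N/2}g(x)/\sqrt{f(x)}$. Then $F_1F_1^\dagger=A(f)$ and $F_2F_2^\dagger=\Sigma$, while the rows of $F_1F_2^\dagger$ are $q^{|S|}\hat g(S)^\dagger$. By Parseval's identity and H\"older's inequality,
\begin{equation}
\E_y|\mathsf T_qg(y)|^2=\|F_1F_2^\dagger\|_{S_2}^2
\le\|F_1\|_{S_{2\beta}}^2\|F_2\|_{S_{2\beta'}}^2
=\|A(f)\|_{S_\beta}\|\Sigma\|_{S_{\beta'}} .
\end{equation}
Together with \eqref{eq:Abeta}, this proves the lemma.
\end{proof}

\subsection{A refined bound for a single experiment}

\begin{lem}\label{lem:refined}
Let $L=\log(1/\max\{p,q\})$ and $\nu=n/L$. There is a constant $c_0\in(0,1/2]$, depending only on an upper bound for $N/M$, with the following property. If $\max\{p,q\}\le c_0$ and $\nu\ge1$, then every experiment has cost at most $41\sqrt{\nu w}$.
\end{lem}

\begin{proof}
Since $pL\le Le^{-L}$, we can choose $c_0$ so that
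\begin{equation}\label{eq:small}
44(N/M)\,pL\le1,\qquad L\ge1,\qquad 24\log L\le L .
\end{equation}
If $w\le\nu$, Lemma~\ref{lem:complex} bounds the cost by $w\le\sqrt{\nu w}$. If $w\ge nL$, Lemma~\ref{lem:capacity} bounds it by $n\le\sqrt{\nu w}$. We may therefore assume that $\nu<w<nL$. By Lemma~\ref{lem:complex}, it suffices to bound $\log\mathcal S(\lambda)$ for a fixed real $\lambda$.

\medskip\noindent\emph{Step 1: expanding into words.}
Between gates, the matrix $U(\lambda+u)\rho\,U(\lambda+u)^{-1}$ evolves by the commutator with $H(\lambda)+H(u)$. Expand it in a Dyson series in $H(u)$. The part of degree $d$ is an integral of $d$ nested commutators over a simplex of volume $t^d/d!$. Splitting each commutator into its two products, we see that this part is $(2t)^d/d!$ times an average of \emph{words}
\begin{equation}\label{eq:word}
O_0H(u)O_1\cdots H(u)O_j\ \rho\ O_{j+1}H(u)\cdots H(u)O_{d+1}.
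\end{equation}
Each word has $d$ factors $H(u)$. The $O_i$ are unitaries that do not depend on $u$, and they absorb all signs and phases.

Substituting $H(u)=\sum_au_aE_a$, we write a word as
\begin{equation}
\sum_{\mathbf a\in[M]^j}\ \sum_{\mathbf b\in[M]^{d-j}}u_{\mathbf a}u_{\mathbf b}\ \Lambda_{\mathbf a}\,\rho\,\Lambda'_{\mathbf b},
\end{equation}
where $u_{\mathbf a}=u_{a_1}\cdots u_{a_j}$ and the matrices $\Lambda_{\mathbf a},\Lambda'_{\mathbf b}$ are unitary. Put $R=2^N\rho$. We associate with the word the function
\begin{equation}
g(x)=M^{-d/2}\Big(\braket{x|\Lambda_{\mathbf a}R\Lambda'_{\mathbf b}|x}\Big)_{\mathbf a,\mathbf b}\in\mathbb C^{M^d}.
\end{equation}

For any coefficients indexed by $\mathbf c\in[M]^d$, Wick's formula and the Cauchy--Schwarz inequality give $\E|\sum_{\mathbf c}C_{\mathbf c}\zeta_{\mathbf c}|^2\le d!\sum_{\mathbf c}|C_{\mathbf c}|^2$. At $u=\sigma\zeta$, the trace of the word against $\Pi_y$ therefore has mean absolute value at most
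\begin{equation}
2^{-N}(\sigma\sqrt M)^d\sqrt{d!}\ |\mathsf T_qg(y)| .
\end{equation}
Summing over $y$ and $d$ gives
\begin{equation}\label{eq:series}
\mathcal S(\lambda)\le\sum_{d\ge0}\frac{(4w)^{d/2}}{\sqrt{d!}}\ b_d,
\qquad b_d=\sup_g\ \E_y|\mathsf T_qg(y)|,
\end{equation}
where the supremum runs over the words of degree $d$.

\medskip\noindent\emph{Step 2: bounding the length of $g$.}
Let $f_1(x)$ be the average of $\braket{x|\Lambda_{\mathbf a}R\Lambda_{\mathbf a}^\dagger|x}$ over $\mathbf a$. Let $f_2(x)$ be the average of $\braket{x|(\Lambda'_{\mathbf b})^\dagger R\Lambda'_{\mathbf b}|x}$ over $\mathbf b$. Since $R$ is positive, the Cauchy--Schwarz inequality gives $|g|^2\le f_1f_2$. Thus $|g|\le f=(f_1+f_2)/2$, and $\E_xf(x)=1$. In particular, $b_d\le1$.

Take $\alpha=1+3q^2$. The values of $f$ arise from the eigenvalues of $R$ through a doubly stochastic matrix, so $\|f\|_\alpha\le\|R\|_{\alpha,\tau}$. Interpolating between the $1$-norm and the $2$-norm on each qubit gives
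\begin{equation}\label{eq:Rnorm}
\|f\|_\alpha\le\|R\|_{\alpha,\tau}\le(1+p^2)^{N(\alpha-1)/\alpha}\le e^{3n}.
\end{equation}

\medskip\noindent\emph{Step 3: bounding $g$ along fixed directions.}
Let $1\le d\le44nL$. Given $|\phi|\le1$, let $\Phi=\sum_x\phi(x)\ket x\!\bra x$. Then
\begin{equation}
|\E_x\phi(x)g(x)|^2=M^{-d}\sum_{\mathbf a,\mathbf b}\big|\tau(\Phi\Lambda_{\mathbf a}R\Lambda'_{\mathbf b})\big|^2 .
\end{equation}
Use $|\tau(F)|^2=\tau(F\otimes\bar F)$, where the bar is entrywise conjugation, and sum over each of the $d$ indices. The result is the normalized trace of a product containing one factor $R\otimes\bar R$, some contractions, and $d$ factors
\begin{equation}
\Xi=\frac1M\sum_aE_a\otimes\bar E_a .
\end{equation}
The $E_a$ have disjoint supports. Under $\tau$, the eigenvalues of $\Xi$ are therefore distributed as the mean of $M$ independent uniform signs.

The exponent conjugate to $\alpha$ is $\alpha'=1+1/(3q^2)$, which lies in $[2,q^{-2}]$. H\"older's inequality, \eqref{eq:khin} and \eqref{eq:Rnorm} give
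\begin{equation}\label{eq:weak}
|\E_x\phi(x)g(x)|^2
\le\|R\|_{\alpha,\tau}^2\,\|\Xi\|_{d\alpha',\tau}^d
\le e^{6n}\Big(\frac d{Mq^2}\Big)^{d/2}
\le e^{6n}p^{d/2}.
\end{equation}
The last step uses $d/(Mq^2)\le44(N/M)p^2L\le p$, which follows from \eqref{eq:small}.

\medskip\noindent\emph{Step 4: applying the readout.}
Choose $\beta=1+\lceil\log(1/p)/\log(1/q)\rceil$. Then $\beta\ge2$, $q^{2\beta}\le p^2q^2$, and
\begin{equation}
\frac{\log(1/p)}\beta\ge\Big(\frac2{\log(1/p)}+\frac1{\log(1/q)}\Big)^{-1}\ge\frac L3 .
\end{equation}
By \eqref{eq:weak}, Lemma~\ref{lem:damp} applies with $\omega=e^{3n}p^{d/4}$. It gives
\begin{equation}
\E_y|\mathsf T_qg(y)|^2\le e^{n/2}\cdot e^{3n}\cdot e^{3n/2}e^{-dL/12}=e^{5n-dL/12}.
\end{equation}
Combining this with $b_d\le1$, we obtain
\begin{equation}\label{eq:bd}
b_d\le\min\{1,\ e^{3n-dL/24}\}\qquad\text{for }0\le d\le44nL .
\end{equation}

\medskip\noindent\emph{Step 5: summing the series.}
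If $d>44nL$, then $d>16ew$. The corresponding term of \eqref{eq:series} is at most $(4ew/d)^{d/2}\le2^{-d}$, and these terms sum to at most $1$.

For the other terms, put $\eta=12\log(w/\nu)/L$. Since $1<w/\nu<L^2$, condition \eqref{eq:small} gives $0<\eta\le1$. Applying $\min\{1,s\}\le s^\eta$ to \eqref{eq:bd} yields
\begin{equation}
b_d\le(w/\nu)^{36\nu}\,(\nu/w)^{d/2}.
\end{equation}
By the Cauchy--Schwarz inequality,
\begin{equation}
\sum_{d\ge0}\frac{(4\nu)^{d/2}}{\sqrt{d!}}
\le\Big(\sum_d2^{-d}\Big)^{1/2}\Big(\sum_d\frac{(8\nu)^d}{d!}\Big)^{1/2}
=\sqrt2\,e^{4\nu}.
\end{equation}
Hence $\mathcal S(\lambda)\le1+\sqrt2\,e^{4\nu}(w/\nu)^{36\nu}$. Using $\nu\ge1$ and $\log s\le\sqrt s$, we conclude that
\begin{equation}
\log\mathcal S(\lambda)\le5\nu+36\nu\log(w/\nu)\le41\sqrt{\nu w}.\qedhere
\end{equation}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We apply Lemma~\ref{lem:reduce} three times. First, Lemma~\ref{lem:complex} bounds the cost of an experiment by $w\le M\sigma^2\tmax\,t$. This gives $T=\Omega(1/(\tmax\epsilon^2))$.

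Second, Lemmas~\ref{lem:capacity} and~\ref{lem:complex} bound the cost by $\min\{n,w\}\le\sigma\sqrt{nM}\,t$. Hence
\begin{equation}
T\ge\frac1{500\,\epsilon}\sqrt{\frac M{Np^2q^2}}=\Omega\Big(\frac1{pq\epsilon}\Big).
\end{equation}
These two bounds prove the theorem when $\max\{p,q\}>c_0$, since the logarithm is then bounded.

Third, suppose that $\max\{p,q\}\le c_0$. Condition \eqref{eq:large} gives $n\ge L$, so Lemma~\ref{lem:refined} bounds the cost by $41\sigma\sqrt{nM/L}\ t$. Therefore
\begin{equation}
T\ge\frac1{20500\,\epsilon}\sqrt{\frac{ML}{Np^2q^2}}=\Omega\Big(\frac{\sqrt L}{pq\epsilon}\Big).
\end{equation}
Since $\log(2/\max\{p,q\})\le2L$, this bound and the first one prove the theorem. \qed

\section{Lower bound for single-qubit gates}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
The algorithm distinguishes $H_\pm=\pm2\epsilon E_1$ with error probability at most $\delta$. With single-qubit gates, the qubits outside the support of $E_1$ are independent of those inside, and their outcomes do not depend on the sign. Only the $k'\le k$ qubits of the support contribute to the relative entropy of an experiment.

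On these qubits, let $U_\pm$ be the two unitaries, and put $R_0=(I+pZ)^{\otimes k'}-I$. Then
\begin{equation}
\tau(R_0)=0,\qquad
\|R_0\|_{2,\tau}^2=(1+p^2)^{k'}-1\le2^kp^2,\qquad
\|U_+-U_-\|\le4\epsilon t .
\end{equation}
Relative to the uniform distribution, the outcome densities are $F_\pm=1+\mathsf T_qf_\pm$, where $f_\pm(x)=\braket{x|U_\pm R_0U_\pm^\dagger|x}$. The functions $f_\pm$ have mean zero, so $\mathsf T_q$ multiplies their $2$-norms, and that of their difference, by at most $q$. Thus
\begin{equation}
\|F_\pm-1\|_\infty\le2^{k/2}\|F_\pm-1\|_2\le2^kpq\le\tfrac12,
\qquad
\|F_+-F_-\|_2\le2^{k/2+1}pq\min\{1,4\epsilon t\}.
\end{equation}
Bounding relative entropy by the $\chi^2$ divergence, we find
\begin{equation}
\KL(P_+\|P_-)\le2\|F_+-F_-\|_2^2
\le2^{k+3}p^2q^2\,t\,\min\{4\epsilon,\ 16\epsilon^2\tmax\}.
\end{equation}
By the chain rule, the relative entropy between the two full transcripts obeys the same bound with $T$ in place of $t$. By data processing, it is at least $(1-2\delta)\log((1-\delta)/\delta)=\Omega(\log(1/\delta))$. Comparing the two bounds proves the theorem.
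\end{proof}

\end{document}
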